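\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[A Note on the Random Gaussian Graphical Model]{A Note on the FKG Inequality and the Weak Limit of the Random Gaussian Graphical Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60K35, 60E15, 05C80}

\begin{abstract}
In Cai's random Gaussian graphical model, the edges of a network are distributed jointly with Gaussian node attributes. Cai proved that the edge distribution satisfies the FKG inequality and converges along every increasing sequence of finite graphs. We give a short proof of both results from first principles. A sum of squares shows that the conditional probability of an edge is monotone in what is known about the other edges, even when some of them are unobserved. Sampling the edges one at a time then makes the random graph an increasing function of independent uniform variables and of the volume. The proof uses neither determinants nor the FKG and Holley theorems.
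\end{abstract}

\maketitle

\section{Introduction}

The random Gaussian graphical model of Cai \cite{Cai} describes a network whose edges and node attributes influence each other. The main results of \cite{Cai} concern the edges: their distribution satisfies the FKG inequality (Proposition 4 there), and it has a weak limit as the graph grows (Proposition 6 there). This note gives a simpler proof of these results, under the same hypotheses.

The proof in \cite{Cai} follows the pattern of the random-cluster model \cite{Grimmett} and has three stages. First the node variables are integrated out, and update formulas for a determinant and for an inverse matrix lead to the FKG lattice condition. Next, the theorem of Fortuin, Kasteleyn and Ginibre \cite{FKG} turns this condition into positive association. Finally, monotonicity in the volume is deduced, and the limit is obtained from a convergence-determining class. The closest later work concerns the Gaussian mixture potentials of Biskup and Koteck\'y \cite{BK}. For the associated random conductances, Buchholz \cite{Buchholz} derives the lattice condition from weighted spanning trees (see also \cite{BC}). Sellke \cite[Theorem 2.10]{Sellke} derives it from the log-submodularity of the determinant, viewed as a case of the Gaussian correlation inequality. These are other ways through the first stage, and they too go on to apply the theorem of \cite{FKG} or that of Holley \cite{Holley}.

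Those theorems are needed because a determinant describes one edge given \emph{all} the others, and further work is required to sum over unobserved edges. We keep the node variables in place instead (Section 2). An absent, an unobserved and a present edge then contribute the same factor $1-t+tw$, with $t=0$, $\frac12$ and $1$ respectively, and one computation gives monotonicity in $t$ (Section 3). This is exactly what is needed to sample the edges one at a time in a monotone way (Section 4). The limit is then a pointwise increasing limit, and the FKG inequality reduces to the case of independent variables, whose short proof we include. Nothing else is used beyond the exponential series, dominated convergence, and the independence of the sum and difference of two i.i.d.\ Gaussian vectors.

Both devices in the proof are classical. Writing a correlation as a sum of squares in two copies of a system is the method of Ginibre \cite{Ginibre}. Passing to the sum and difference of the copies appears there and in Percus \cite{Percus}, and was used for Gaussians on lattices in \cite{RS}. Deducing association from sequential sampling goes back to reliability theory \cite{EPW,BP}, and the same sampling is familiar in percolation \cite{DRT}. The inequality for independent variables is due to Harris \cite{Harris}. The contribution here is to apply Ginibre's method to partially observed configurations of this model, so that the three stages above are replaced by one inequality and one construction.

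\section{The Model and Its Edge Distribution}

Fix $\alpha>0$ and $\beta\ge0$. Let $G^{(n)}=(V^{(n)},E^{(n)})$, $n\ge1$, be finite simple graphs with $V^{(n)}\subseteq V^{(n+1)}$ and $E^{(n)}\subseteq E^{(n+1)}$, and put $V=\bigcup_nV^{(n)}$ and $E=\bigcup_nE^{(n)}$. The degrees in $(V,E)$ may be infinite. The sequence may also be constant, which covers the case of a single finite graph. Label the edges $1,2,\dots$ so that $E^{(n)}=\{1,\dots,N_n\}$ for every $n$. If edge $k$ joins the nodes $i$ and $j$, taken in a fixed order, write
\[
\nabla_kx=x_i-x_j,\qquad w_k(x)=\exp\Big\{-\frac\beta2(\nabla_kx)^2\Big\}.
\]
Vectors are ordered coordinatewise, and ``increasing'' is meant in the weak sense.

The model of \cite{Cai} on $G^{(n)}$ is the law of a pair $(A,X)$ in $\{0,1\}^{E^{(n)}}\times\mathbb{R}^{V^{(n)}}$ with density proportional to
\begin{equation}\label{eq:model}
\exp\Big\{-\frac\alpha2\sum_{i\in V^{(n)}}x_i^2\Big\}\prod_{l=1}^{N_n}w_l(x)^{a_l}.
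\end{equation}
Let $\mu_n$ be the law of $A$. We regard it as a measure on the product space $\Omega=\{0,1\}^E$ by setting $A_l=0$ for $l>N_n$. If $Y=(Y_i)_{i\in V}$ has i.i.d.\ $N(0,1/\alpha)$ coordinates, then \eqref{eq:model} gives
\begin{equation}\label{eq:mu}
\mu_n(a)=c_n\,\EE\prod_{l=1}^{N_n}w_l(Y)^{a_l},\qquad a\in\{0,1\}^{E^{(n)}},
\end{equation}
for a constant $c_n>0$.

\section{Conditional Distribution of One Edge Given Some of the Others}

For $t\in[0,1]^E$ with finitely many nonzero entries, and for $k\in E$, define
\[
\rho_t(x)=\prod_l\big(1-t_l+t_lw_l(x)\big)\in(0,1],\qquad
r_k(t)=\frac{\EE[w_k(Y)\rho_t(Y)]}{\EE[\rho_t(Y)]}.
\]
The following lemma is the only estimate on the model that we need.

\begin{lem}\label{lem:main}
If $s\le t$, then $r_k(s)\le r_k(t)$.
\end{lem}

\begin{proof}
Let $Y'$ be an independent copy of $Y$. After clearing denominators, the claim is that $\EE D\ge0$, where
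\[
D=\big(w_k(Y)-w_k(Y')\big)\,\rho_t(Y)\,\rho_s(Y').
\]
The Gaussian vectors $U=(Y'+Y)/2$ and $W=(Y'-Y)/2$ are independent and identically distributed. Put
\[
p_l=w_l(U)\,w_l(W),\qquad q_l=\beta\,(\nabla_lU)(\nabla_lW).
\]
Since $Y=U-W$ and $Y'=U+W$, we have $w_l(Y)=p_le^{q_l}$ and $w_l(Y')=p_le^{-q_l}$. Multiplying the $l$th factor of $\rho_t(Y)$ by that of $\rho_s(Y')$, we get
\[
D=2p_k\sinh q_k\prod_l\Big[(1-s_l)(1-t_l)+(t_l-s_l)\,p_le^{q_l}+2s_l(1-t_l)\,p_l\cosh q_l+s_lt_l\,p_l^2\Big].
\]
As $0\le s_l\le t_l\le1$, this is a power series with nonnegative coefficients in finitely many of the $p_l$ and $q_l$. Every monomial in these variables has the form $h(U)h(W)$ for a real function $h$ of polynomial growth, so its expectation is $(\EE h(U))^2\ge0$.

It remains to justify taking expectations term by term. The sum of the absolute values of the terms is the same product with each $q_l$ replaced by $|q_l|$. This replacement at most interchanges the numbers $w_l(Y),w_l(Y')\in(0,1]$, so the sum is at most $1$.
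\end{proof}

The ratios $r_k(t)$ are conditional odds. For $k\le N_n$ and $a_1,\dots,a_{k-1}\in\{0,1\}$, let
\begin{equation}\label{eq:t}
t^{n,k}(a)=\big(a_1,\dots,a_{k-1},\,0,\,\underbrace{\tfrac12,\dots,\tfrac12}_{N_n-k},\,0,0,\dots\big).
\end{equation}

\begin{prop}\label{prop:cond}
With $t=t^{n,k}(a)$,
\[
\mu_n(A_k=0\mid A_1=a_1,\dots,A_{k-1}=a_{k-1})=\frac1{1+r_k(t)}.
\]
\end{prop}

\begin{proof}
Summing \eqref{eq:mu} over $a_l$ replaces the factor $w_l^{a_l}$ by $1+w_l=2(\frac12+\frac12w_l)$. Doing this for $k<l\le N_n$ gives
\[
\mu_n(A_1=a_1,\dots,A_k=a_k)=c_n2^{N_n-k}\,\EE[w_k(Y)^{a_k}\rho_t(Y)].
\]
The values at $a_k=1$ and $a_k=0$ are therefore in the ratio $r_k(t)$.
\end{proof}

\section{The FKG Inequality and the Weak Limit from One Construction}

We can now prove the main results of \cite{Cai}. Part (a) below is Proposition 4 there, and part (b) contains Corollary 5 and Proposition 6.

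\begin{thm}\label{thm:main}
Let $\alpha>0$ and $\beta\ge0$, and let $G^{(n)}$ be any increasing sequence of finite graphs.
\begin{enumerate}
\item[(a)] For every $n$ and all increasing functions $f,g$ on $\{0,1\}^{E^{(n)}}$,
\[
\EE_{\mu_n}(fg)\ge\EE_{\mu_n}(f)\,\EE_{\mu_n}(g).
\]
\item[(b)] The measures $\mu_n$ are stochastically increasing in $n$, and they converge weakly to a probability measure $\nu$ on $\Omega$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\xi=(\xi_k)_{k\in E}$ be independent and uniform on $[0,1]$. For each $n$, set $A^{(n)}_k=0$ for $k>N_n$, and define successively for $k=1,\dots,N_n$
\begin{equation}\label{eq:sample}
A^{(n)}_k=\mathbf 1\Big\{\xi_k>\frac1{1+r_k\big(t^{n,k}(A^{(n)})\big)}\Big\}.
\end{equation}
The threshold involves only $A^{(n)}_1,\dots,A^{(n)}_{k-1}$. By Proposition \ref{prop:cond}, $A^{(n)}$ has law $\mu_n$.

We claim that $A^{(n)}_k$ is increasing in both $n$ and $\xi$. Assume this for all edges before $k$. In the range $N_n\ge k$, the vector $t^{n,k}(A^{(n)})$ is then increasing in $n$ and $\xi$: its first $k-1$ entries are increasing by assumption, and raising $n$ turns some of its later entries from $0$ into $\frac12$. By Lemma \ref{lem:main} the threshold in \eqref{eq:sample} is decreasing, so $A^{(n)}_k$ is increasing in this range. For the smaller values of $n$ it is $0$. The claim follows by induction on $k$.

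(a) By the claim, $\varphi=f(A^{(n)})$ and $\psi=g(A^{(n)})$ are bounded increasing functions of $\xi_1,\dots,\xi_{N_n}$. Such functions satisfy Harris's inequality $\EE(\varphi\psi)\ge\EE\varphi\,\EE\psi$. Indeed, for one variable this is
\[
\int_0^1\!\!\int_0^1\big(\varphi(u)-\varphi(v)\big)\big(\psi(u)-\psi(v)\big)\,du\,dv\ge0.
\]
For several variables, apply this to one variable at a time; integrating out a variable leaves each function increasing in the others.

(b) By the claim, $A^{(1)}\le A^{(2)}\le\cdots$, which gives the stochastic ordering. Each coordinate is thus eventually constant, so $A^{(n)}$ converges in $\Omega$ for every $\xi$. Let $\nu$ be the law of the limit. By dominated convergence, $\EE_{\mu_n}(f)\to\EE_\nu(f)$ for every bounded continuous $f$ on $\Omega$, and in particular $\mu_n(B)\to\nu(B)$ for every cylinder event $B$.
\end{proof}

Two intermediate results of \cite{Cai}, which the proof above does not need, can also be read off. Both come from the identity
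\[
\mu_n(a^k)/\mu_n(a)=r_k(a),
\]
where $a\in\{0,1\}^{E^{(n)}}$ has $a_k=0$ and $a^k$ is $a$ with edge $k\le N_n$ switched on.

The first is the lattice condition. Given configurations $a$ and $b$, switch on one at a time the edges present in $a$ and absent from $b$, starting once from $a\wedge b$ and once from $b$. Lemma \ref{lem:main} compares the two ratios at each step, and their products give $\mu_n(a)/\mu_n(a\wedge b)\le\mu_n(a\vee b)/\mu_n(b)$.

The second is the formula for one edge given all the others. Given $A=a$ with $a_k=0$, the variable $\nabla_kX$ is centered Gaussian, with variance $\delta$, say. Hence $r_k(a)=\EE[w_k(X)\mid A=a]=(1+\beta\delta)^{-1/2}$, and
\[
\mu_n(A_k=1\mid A_l=a_l\text{ for all }l\ne k)=\frac{r_k(a)}{1+r_k(a)}=\frac1{1+\sqrt{1+\beta\delta}},
\]
as in \cite[Proposition 2]{Cai}.

\begin{thebibliography}{99}

\bibitem{BP} R. E. Barlow and F. Proschan, \emph{Statistical Theory of Reliability and Life Testing: Probability Models}, Holt, Rinehart and Winston, 1975.

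\bibitem{BK} M. Biskup and R. Koteck\'y, Phase coexistence of gradient Gibbs states, \emph{Probab. Theory Related Fields} 139 (2007), 1--39.

\bibitem{Buchholz} S. Buchholz, Phase transitions for a class of gradient fields, arXiv:1909.03021 (2019).

\bibitem{BC} S. Buchholz and C. Cotar, Aizenman--Wehr argument for a class of disordered gradient models, arXiv:2309.12799 (2023).

\bibitem{Cai} H. Cai, A note on jointly modeling edges and node attributes of a network, arXiv:1510.01157 (2015).

\bibitem{DRT} H. Duminil-Copin, A. Raoufi and V. Tassion, Sharp phase transition for random-cluster and Potts models via decision trees, \emph{Ann. of Math.} 189 (2019), 75--99.

\bibitem{EPW} J. D. Esary, F. Proschan and D. W. Walkup, Association of random variables, with applications, \emph{Ann. Math. Statist.} 38 (1967), 1466--1474.

\bibitem{FKG} C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, Correlation inequalities on some partially ordered sets, \emph{Comm. Math. Phys.} 22 (1971), 89--103.

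\bibitem{Ginibre} J. Ginibre, General formulation of Griffiths' inequalities, \emph{Comm. Math. Phys.} 16 (1970), 310--328.

\bibitem{Grimmett} G. Grimmett, \emph{The Random-Cluster Model}, Springer, 2006.

\bibitem{Harris} T. E. Harris, A lower bound for the critical probability in a certain percolation process, \emph{Proc. Cambridge Philos. Soc.} 56 (1960), 13--20.

\bibitem{Holley} R. Holley, Remarks on the FKG inequalities, \emph{Comm. Math. Phys.} 36 (1974), 227--231.

\bibitem{Percus} J. K. Percus, Correlation inequalities for Ising spin lattices, \emph{Comm. Math. Phys.} 40 (1975), 283--308.

\bibitem{RS} O. Regev and N. Stephens-Davidowitz, An inequality for Gaussians on lattices, \emph{SIAM J. Discrete Math.} 31 (2017), 749--757.

\bibitem{Sellke} M. Sellke, Localization of random surfaces with monotone potentials and an FKG-Gaussian correlation inequality, arXiv:2402.18737 (2024).

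\end{thebibliography}

\end{document}
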